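# The Primal-Dual Method and the Cut Relaxation for Strong Connectivity with Random Costs

Claude

*Autonomous unpublished manuscript*

We study the minimum-cost strong connectivity problem on the complete digraph with $n$ nodes and independent costs uniform on $[0,1]$. Melkonian and Tardos found experimentally that their primal-dual algorithm ends about 7% above its own dual bound on such instances. We determine how much of this gap belongs to the algorithm, to the dual bound, and to the LP relaxation. With probability tending to one, the relaxation has an integral optimum, so this NP-hard problem is solved exactly by linear programming. The dual bound, the optimum, and the cost of the primal-dual output converge in probability to $2\ln2\approx1.3863$, to the edge cover constant $1.4559\ldots$, and to an explicit integral equal to about $1.4869$. We also obtain the limiting ratios of the algorithm for the other two cost types used in their experiments.

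(*Networks-Graphs; Integer Programming; Probabilistic Analysis of Algorithms*)

---

## 1. Introduction

The *strong connectivity problem* asks for a cheapest strongly connected spanning subgraph of a digraph $(V,E)$ with nonnegative arc costs. Its cut relaxation is

$$
(LP_{SC})\qquad \min\Big\{\sum_e c_ex_e:\ x(\delta^+(S))\ge1\ \text{ for }\emptyset\ne S\subsetneq V,\quad x\ge0\Big\}.
$$

The dual maximizes $\sum_Sy_S$ over $y\ge0$, subject to the *load* $\sum_{S:e\in\delta^+(S)}y_S$ of each arc $e$ being at most $c_e$.

Frederickson and JáJá (1981) obtained a factor of two by joining an optimal in-branching and an optimal out-branching. Hajiaghayi and Yun (2026) recently lowered this factor by a tiny constant. The integrality gap of $(LP_{SC})$ can approach $3/2$ (Laekhanukit et al. 2012).

Melkonian and Tardos (2005) gave a primal-dual three-approximation algorithm. Its dual and primal values $D_f$ and $P_f$ satisfy

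$$D_f\le OPT_{LP}\le OPT_{IP}\le P_f.\tag{1}$$

On their large random instances they could compute only the two ends of (1). For 100, 500 and 1000 nodes, the ends differed by 7.7%, 7.5% and 7.2%. We ask whether these numbers have a limit, and how the gap is divided among the three inequalities.

For complete digraphs with independent uniform $[0,1]$ costs we give the full answer. The middle inequality is an exact equality with probability tending to one. The optimum is asymptotically 5.02% above the dual bound, and the output is 2.13% above the optimum. The total gap tends to 7.26%, so about seven tenths of the measured error belongs to the benchmark.

Limiting values under random costs are known for spanning trees (Frieze 1985), assignments (Aldous 2001) and branchings (Hansen 1997; see also Bagchi et al. 2026). The closest result to ours is the limit for bipartite edge covers found by Hessler and Wästlund (2010), which we use. For the asymmetric traveling salesman problem, Karp (1979) showed that the assignment relaxation is asymptotically tight. Exact algorithms for random instances of that problem are now known as well (Bell and Frieze 2023; arXiv:2612.33861). For strong connectivity we show that the relaxation itself returns the optimal subgraph, with no patching or search. We know of no earlier probabilistic analysis of this problem or of its primal-dual algorithm.

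The main difficulty in analyzing the algorithm is reverse deletion. Each decision depends on reachability in the whole graph, and that graph is eventually *minimally* strongly connected. We show that all but $o(n)$ decisions nevertheless follow a local rule.

Section 2 describes the algorithm and the model. Section 3 proves two connectivity lemmas. Section 4 finds the limits for the primal-dual, and Section 5 proves that the relaxation is exact. Section 6 compares the results with the published experiments, and Section 7 lists open problems.

## 2. The Algorithm and the Random Model

### 2.1 Primal-Dual Algorithm

We follow the terminology of Melkonian and Tardos. The *cells* of an arc set are its strongly connected components. A cell is a *sink* if no arc leaves it and a *source* if no arc enters it.

The algorithm starts with $y=0$ and no arcs. In the *growth stage* it raises, at unit rate, the variables of all sinks and of the complements of all sources. An arc is added when its load reaches its cost. When only two cells remain, each raised set is listed twice; we count it twice, which merely doubles the speed. Once the arcs are strongly connected, *reverse deletion* examines them from last to first and discards each one that is not needed.

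Let $A_t$ be the arc set at time $t$, let $A$ be the set after growth, and let $A_f$ be the output. If $\rho(t)$ is the number of raised sets at time $t$, then $D_f=\int_0^\infty\rho(t)\,dt$. Theorem 2 of Melkonian and Tardos (2005), applied to the minimal augmentation $A_f\setminus A_t$, says that the sum of $|\delta^+(S)\cap A_f|$ over the sets raised at time $t$ is at most $3\rho(t)$. Hence, for every $T$,

$$0\le P_f-\sum_{e\in A_f}(\text{load of $e$ at time }T)\le3\int_T^\infty\rho(t)\,dt.\tag{2}$$

### 2.2 Random Costs

We write *whp* for "with probability tending to one." For random quantities, $o(n)$ is meant in probability. Almost surely all optima below are unique and the algorithm meets no ties.

In the proofs we multiply costs by $n$ and replace them by **exponential costs of mean $n$**. To justify this, put $L=\ln^2n$ and call an arc *light* if it costs less than $L$.

With exponential costs, the largest distance from a given node is a sum of independent exponentials with rates $i(n-i)/n$, for $1\le i<n$. A Chernoff bound shows that whp all distances are $O(\ln n)$. An arc that costs more than the distance between its ends is never tight for a feasible dual solution, and occurs in no optimal solution. So whp the run of the algorithm and both optima depend only on the truncated costs $\min(c_e,L)$.

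The squared Hellinger distance between the two truncated cost distributions is $O(L^3/n^3)$ per arc. The two truncated instances therefore have total variation distance $o(1)$.

### 2.3 Ports and Pairings

Take a set $P$ of $n$ *out-ports* and a set $Q$ of $n$ *in-ports*, and give independent costs to all $n^2$ *edges* $pq$. A *pairing* $\pi$ matches $P$ with $Q$, and each matched pair is a node. An edge set $H$ then becomes a digraph $H^\pi$, in which $pq$ runs from the node of $p$ to the node of $q$.

We choose $\pi$ uniformly and independently of the costs. After loops are ignored, this is our random instance. Anything computed from the bipartite graph alone is independent of $\pi$, a symmetry that Karp (1979) used for assignments.

A *cover* is an edge set meeting every port. Every feasible solution is a cover.

## 3. Connectivity under a Random Pairing

For fixed $H$, the digraph $H^\pi$ resembles the random digraphs with given degrees studied by Cooper and Frieze (2004). We need statements that survive changes made after $\pi$ is known, in the spirit of Luczak and McDiarmid (2001).

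**Definition 1** *An edge set is* tame *if the squares of its $2n$ degrees sum to at most $12n$. For $0<\kappa\le1/2$, it is* $\kappa$-branching *if $\sum\min(2,\deg v)\ge(1+2\kappa)n$ on each of the two sides.*

By Cauchy–Schwarz, a tame set has fewer than $3n$ edges, and

$$\text{any $\xi n$ ports meet at most $\sqrt{12\xi}\,n$ of its edges.}\tag{3}$$

### 3.1 Exploring the Digraph

**Lemma 1** *Fix $\kappa$ and $m$, and put $N=\lfloor\kappa^2n/50\rfloor$. There are $\gamma,K_0>0$ such that the following holds for large $n$. Let $H$ be tame and $\kappa$-branching, and let $\pi$ be uniform subject to at most $m$ prescribed pairs. Let $Z\subseteq Q$ and $Z'\subseteq P$ be fixed nonempty sets of fewer than $N$ ports, and let $2\le s<N$. Then in $H^\pi$:*

*(a) exactly $s$ nodes are reachable from $Z$ with probability at most $K_0e^{-\gamma s}$;*

*(b) the probability that $Z$ reaches at least $N$ nodes, at least $N$ nodes reach $Z'$, and $Z$ does not reach $Z'$ is at most $K_0e^{-\gamma n}$;*

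*(c) a sink with $s$ nodes exists with probability at most $K_0se^{-\gamma s}$.*

*The same bounds hold with directions reversed.*

**Proof:** Mark the ports of $Z$ as seen and put them in a queue. A step removes a port from the queue, reveals its partner, and queues the partner's unseen neighbors. Stop when the queue is empty or exactly $N$ in-ports have been seen, cutting the last step short if necessary. Let $\nu_i$ be the smaller of 2 and the number of unseen neighbors at step $i$.

Even with a second, backward exploration, at most $4N+2m\le\kappa^2n/12$ ports are ever seen, revealed or prescribed. By (3) they meet at most $\kappa n$ edges. So at a step that is not prescribed, $E(\nu_i\mid\text{past})\ge1+\kappa$. Hoeffding's lemma gives

$$E\big(e^{-\kappa(\nu_i-1)}\mid\text{past}\big)\le e^{-\kappa^2/2}.\tag{4}$$

Prescribed steps contribute only a constant factor. Thus the probability that $s$ steps are made with $\sum_{i\le s}\nu_i\le(1+\kappa/4)s$ is $O(e^{-\kappa^2s/4})$. This proves (a). It also shows that the exploration sees $N$ ports but ends with a queue shorter than $\kappa N/8$ only with probability $e^{-\Omega(n)}$.

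For (b), next explore backward from $Z'$. If $Z$ does not reach $Z'$, this exploration never uses a pair revealed by the first. Except with probability $e^{-\Omega(n)}$, both queues then contain $\Omega(n)$ ports with unrevealed partners. The rest of $\pi$ pairs a port of one queue with a port of the other, again except with probability $e^{-\Omega(n)}$.

For (c), a sink is the set reachable from any of its nodes, so (a) handles sinks containing a prescribed node. For any other sink, explore from one of its in-ports $q$. Some step $i\le s$ must reveal a neighbor of $q$, which has conditional probability at most $2\deg(q)/n$. Applying (4) at the other steps bounds the joint probability by $O(e^{-\gamma s}\deg(q)/n)$. Now sum over $i$ and $q$. □

### 3.2 A Robust Large Cell

**Lemma 2** *Fix $\kappa$, $\beta\le\kappa^2/2$, $0<\varepsilon<1$ and a sequence $d_n=o(n)$. Let $M\subseteq M^+$ be independent of $\pi$, where $M$ is $\kappa$-branching, $M^+$ is a tame cover, and $|M^+\setminus M|\le\beta n$. Whp, all $G\subseteq G^+$ with $|G\triangle M|+|G^+\triangle M^+|\le d_n$ satisfy the following.*

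*(a) $G^\pi$ has a cell with at least $(1-\beta/\kappa-\varepsilon)n$ nodes.*

*(b) There is a set $U$ of at least $(1-\varepsilon)n$ nodes that lies in one cell of $H^\pi$ for every cover $H$ with $G\subseteq H\subseteq G^+$.*

**Proof:** *Step 1: Local structure.* We may take $M,M^+$ to be deterministic. Passing to a subsequence, assume that on each side the degrees of a random port in $M$ and in $M^+\setminus M$ converge jointly in distribution.

Write $(a,b)$ for the limit on the side $P$. The forward neighborhood of a random node converges to a Galton–Watson tree with $a$ *solid* and $b$ *dashed* children per node. Collisions are negligible because degrees are $O(\sqrt n)$. Two random nodes give independent trees, so the frequencies of finite neighborhoods converge in probability. Everything we say also applies backward.

We have $Ea\le3$, $Ea^2<\infty$, $\Pr(a=0)\le Eb\le\beta$ and $\Pr(a\ge2)\ge\Pr(a=0)+2\kappa$. Call a tree node *doomed* if it has finitely many solid descendants. This has probability $\varphi<1$, and $\varphi=E\varphi^a\le E\varphi^{\min(a,2)}$ gives

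$$\varphi\le\Pr(a=0)/\Pr(a\ge2)\le\beta/(2\kappa).$$

The expected number of paths of length $\ell$ from the root with all nodes doomed is $\varphi\lambda^\ell$, where

$$\lambda=E(a\varphi^{a-1})+E(b\varphi^a)\le1-2\kappa+3\varphi+\beta\le1-\kappa.$$

Fix $\ell$ with $\lambda^\ell<\varepsilon/10$. By iterating (3), fix $0<\eta<\varepsilon/10$ such that at most $\varepsilon n/10$ nodes are within $\ell$ steps in $M^+$ of any set of $2\eta n$ nodes.

Call a node *out-rich* if it reaches at least $R^2$ nodes within $R$ steps in $M^\pi$, and define *in-rich* symmetrically. A surviving solid tree grows exponentially. So as $R\to\infty$, being out-rich converges almost surely to not being doomed. For large fixed $R$, the following therefore hold whp in each direction:

- At most $(\beta/(2\kappa)+\varepsilon/10)n$ nodes are not rich.
- For all but $\varepsilon n/5$ nodes, the depth-$\ell$ neighborhood in $M^+$ is a tree in which every path of length $\ell$ from the root contains a rich node.

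*Step 2: Rich nodes cannot be separated.* We claim that, with probability at least $1-2e^{-R}-o(1)$, no admissible $G$ has a node set $S$ such that no arc of $G$ leaves $S$, the set $S$ contains $\eta n$ out-rich nodes, and its complement contains $\eta n$ in-rich nodes.

Say that two nodes *conflict* if their forward $R$-step neighborhoods in $M^\pi$ meet. Then either a short path joins them, or two otherwise disjoint short paths from them end at one in-port. There are at most $12n$ choices for the last edge or pair of edges. Each further edge has at most $3n$ choices and requires one pair of $\pi$, which has probability at most $1/(n-2R)$. The expected number of conflicts is thus $e^{O(R)}n$. So for an absolute constant $K_1$, with probability at least $1-2e^{-R}$ there are at most $K_1^Rn$ conflicts in each direction.

Suppose $S$ exists, and put $z=\lfloor\eta^2n/(4K_1^R)\rfloor$. By Turán's theorem, $S$ contains $\eta^2n/(3K_1^R)$ out-rich nodes with disjoint neighborhoods. At most $d_n$ of these neighborhoods lose an edge in $M\cap G$. Hence $z$ nodes of $S$ together reach at least $R^2z$ nodes in $M\cap G$. Likewise, some $z$ nodes outside $S$ are reached from at least $R^2z$ nodes. No path leads from the first set to the second.

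There are $e^{o(n)}$ possibilities for $M\cap G$, each tame and $\kappa/2$-branching. By Lemma 1(a) and (b), the probability of this configuration is at most

$$e^{o(n)}\left[\binom nz e^{-\gamma R^2z}+\binom nz^2e^{-\gamma n}\right].$$

Since $\ln\binom nz=O(Rz)$ for fixed $\eta$, this is $o(1)$ when $R$ is large. The claim follows.

*Step 3: The cell.* Order the cells of $G^\pi$ topologically. Take the shortest suffix containing $\eta n$ out-rich nodes, and let $J$ be its first cell. By the claim, fewer than $\eta n$ in-rich nodes precede $J$. So $J$ contains all but $2\eta n$ of the nodes that are rich in both directions. This proves (a), and shows that $J$ contains more than $\eta n$ such nodes.

No arc leaves the set of nodes that cannot reach $J$. By the claim, this set contains fewer than $\eta n$ out-rich nodes. Symmetrically, $J$ reaches all but $\eta n$ in-rich nodes.

Form $U$ by discarding, in each direction, the $\varepsilon n/5$ exceptions of Step 1, together with all nodes within $\ell$ steps of one of these rich nodes or of an edge of $G^+\setminus M^+$. Fewer than $\varepsilon n$ nodes are discarded.

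Since $H$ is a cover, it has a walk of length $\ell$ from any $u\in U$. The walk lies in $M^+$, so it meets an out-rich node, and that node reaches $J$ in $G$. Symmetrically, $J$ reaches $u$. This proves (b). Finally, $R$ can be taken arbitrarily large. □

## 4. Limits for the Primal-Dual

**Theorem 1** *On the complete digraph with independent uniform $[0,1]$ costs, the following limits hold in probability:*

$$D_f\to2\ln2,\qquad\frac{|A_f|}{n}\to\frac2{1+\ln2},\qquad P_f\to\mu:=2\int_0^{\ln2}\frac{2+\ln\big(4e^{-u}(1-e^{-u})\big)}{1+u}\,du\approx1.4869.$$

**Outline of the proof**

In Section 4.1 we drive the algorithm by Poisson clocks and use the same clocks to define a simpler *cover process*. Section 4.2 solves that process. Sections 4.3 and 4.4 show that the two processes differ in $o(n)$ arcs, first after growth and then after reverse deletion.

### 4.1 Poisson Clocks

Given the history of the algorithm, the slacks of the arcs not yet added are independent exponentials of mean $n$. The growth stage therefore has the following description.

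Each port has a Poisson clock of rate one. Each *ring* proposes the edge to a uniformly random *target* on the other side. A ring of an out-port is accepted if its node is in a sink and the proposed arc leaves that sink. The rule for in-ports and sources is symmetric. The cost of an accepted arc is its load at that time.

The *cover process* accepts a ring exactly when the ringing port meets no edge accepted so far. It then examines its edges in reverse order and applies the *port rule*: keep an edge exactly when it is the only remaining edge at one of its ports. Write $I_t$, $I$ and $I_f$ for its analogs of $A_t$, $A$ and $A_f$.

This process does not depend on $\pi$. Its growth stage is a mean-field version of the lilypond model of Häggström and Meester (1996).

Only first rings matter to the cover process. Let $\tau_v$ and $g(v)$ be the time and target of the first ring of port $v$. An *$R$-chain* is a sequence of $R$ ports $v,g(v),g(g(v)),\ldots$ with strictly monotone times. The expected number of $R$-chains is at most $4n/R!$.

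### 4.2 Solving the Cover Process

Let $\sigma_v$ be the time at which the cover process covers $v$.

**Lemma 3** *Whp $I$ is tame, and*

$$\sum_v\sigma_v=2n\ln2+o(n),\qquad|I_f|=\frac{2n}{1+\ln2}+o(n),\qquad\sum_{pq\in I_f}(\sigma_p+\sigma_q)=\mu n+o(n).$$

**Proof:** We have $\deg_I(v)\le1+|g^{-1}(v)|$. The squares of these bounds sum to $10n+o(n)$, so $I$ is tame.

We use local convergence, as in Aldous and Steele (2004). The fate of the first ring of $v$ depends only on the ports that lead to $g(v)$ under iteration of $g$. In the limit these form a tree. Apart from the ring of $v$, first rings arrive at each of its ports as independent Poisson processes of intensity $e^{-t}$. The tree is critical, hence finite, and two starting ports give independent trees. Each edge cost is at most twice the time of its ring, which gives uniform integrability. It therefore suffices to compute expectations in the tree.

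Let $h(t)$ be the probability that a port is uncovered at time $t$. Accepted rings arrive at a port with intensity $h(t)$, so $h(t)=\exp(-t-\int_0^th)$. Thus

$$h'=-h(1+h),\qquad h=\frac1{2e^t-1},\qquad u(t):=\int_t^\infty h=\ln(1+h).$$

In particular, $E\sigma_v\to\ln2$.

Let $k(t)$ be the probability that no edge arriving after time $t$ is kept at a port that is covered by time $t$. Such an edge is not the first edge at its target. So it is kept exactly when no later edge at its ringing port is kept. That event depends on arrivals after the ring, whereas acceptance depends on arrivals before it. Hence $k(t)=\exp(-\int_t^\infty hk)$, which gives

$$k'=hk^2,\qquad k=\frac1{1+u}.$$

An edge accepted at time $t$ is kept with probability $k$ if its target was already covered, and with probability $2k-k^2$ otherwise. The expected number of kept edges per port is therefore

$$\int_0^\infty h\big[(1-h)k+h(2k-k^2)\big]dt=-\int_0^\infty(hk)'\,dt=\frac1{1+\ln2}.$$

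The edge costs $t+s$ if its target was covered at time $s<t$, and $2t$ otherwise. The expected cost per port is

$$
\begin{aligned}
&\int_0^\infty h\Big[k\int_0^t(t+s)(-h'(s))\,ds+2th(2k-k^2)\Big]dt\\
&\qquad=\int_0^\infty\big[-2t(hk)'+hk(\ln2-u-t)\big]dt=\int_0^\infty hk\,(2+\ln2-u-t)\,dt.
\end{aligned}
$$

Substituting $h\,dt=-du$ and $t=-\ln(2(1-e^{-u}))$ gives $\mu/2$. □

For the rest of this section put $\kappa=10^{-3}$ and $\beta=\kappa^2/2$. Whp $|I_f|\ge1.18n$. By (3), at least $0.0027n$ ports on each side then have degree at least two in $I_f$. Consequently,

$$\text{any edge set containing all but $\beta n$ edges of $I_f$ is $\kappa$-branching.}\tag{5}$$

### 4.3 The Growth Stage

We compare the processes as sets of accepted rings. Call a cell *nontrivial* if it has at least two nodes. For an out-port $v$, let $w_v$ be the time before $T$ that its node spends in nontrivial sinks. For an in-port, use nontrivial sources.

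**Lemma 4** *For fixed $T$, we have $|A_T\triangle I_T|=o(n)$ and $\sum_vw_v=o(n)$.*

**Proof:** We first count the rings accepted from nontrivial sinks; sources are symmetric. Call a port *untouched* if it has neither rung nor been a target. Put $\alpha=e^{-2T}/2$. Whp at least $\alpha n$ out-ports are untouched at time $T$. We stop counting if their number falls below $\alpha n$.

Fix a node, and consider a ring accepted from a nontrivial sink containing it. The head of the arc is uniform outside the sink. With probability at least $\alpha e^{-2T}$, its out-port is untouched and stays so until $T$. In that case our node lies in no further sink before $T$. So the expected number of such rings for this node is at most $e^{2T}/\alpha$. Summing over nodes, sinks of size at least $K$ accept at most $e^{2T}n/(\alpha K)$ rings in expectation.

A smaller nontrivial sink contains a cycle of length less than $K$. The arcs proposed by time $T$ form $O(1)$ such cycles in expectation. Each cycle lies in fewer than $K$ small cells, and each cell accepts at most one ring as a sink. Since $K$ is arbitrary, the expected total is $o(n)$.

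A nontrivial sink $S$ accepts rings at rate $|S|(n-|S|)/n\ge\alpha|S|$. It follows that $\sum w_v=o(n)$.

Call a ring *irregular* if it is a first ring proposing a loop, or if the algorithm accepts it although it is not the first ring of an uncovered port. Two first rings propose loops on average, and each accounts for at most one later accepted ring of an uncovered port. All other irregular rings come from nontrivial cells. So there are $o(n)$ irregular rings before $T$.

Suppose the processes disagree on a ring that is not irregular. It must be the first ring of a port covered in only one process. Thus they disagree on an earlier ring targeting that port. Tracing back, we either reach an irregular ring in fewer than $R$ steps or find an $R$-chain. Each ring determines the first ring of its target, so the number of disagreements is at most $R\cdot o(n)$ plus the number of $R$-chains. Let $R\to\infty$. □

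**Lemma 5** *We have $|A\triangle I|=o(n)$. Moreover, $n^{-1}\int_T^\infty\rho\to0$ in probability as $n\to\infty$ and then $T\to\infty$.*

**Proof:** Whp $|I\setminus I_T|\le3e^{-T}n$. For large $T$, apply Lemma 2(a) with $M=I_T$, $M^+=I$, $G=A_T$ and $G^+=A_T\cup I$. The hypotheses follow from (5) and Lemma 4. Whp, $A_T$ has at most $\varepsilon_Tn$ cells, where $\varepsilon_T=4e^{-T}/\kappa$.

The numbers of cells, sinks and sources never increase, and each added arc decreases one of them. So at most $3\varepsilon_Tn$ more arcs are added. Rings are accepted at rate at least $\rho(t)/2$. Hence, given such a state at time $T$, the expectation of $\int_T^\infty\rho$ is at most $6\varepsilon_Tn$. Both statements follow by letting $T\to\infty$. □

### 4.4 Reverse Deletion

**Lemma 6** *We have $|A_f\triangle I_f|=o(n)$.*

**Proof:** Divide $[0,\infty)$ into a fixed number of intervals, each containing whp at most $\beta n$ first rings. We show, from the last interval to the first, that each contributes $o(n)$ disagreements.

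Fix an interval. Let $M$ consist of the edges of $I$ before it and the edges of $I_f$ after it. Obtain $M^+$ by adding the edges of $I$ inside it. Define $G$ and $G^+$ in the same way from $A$ and $A_f$. By (5), Lemma 5 and induction, Lemma 2 applies and provides a set $U$.

Consider an arc $e$ of this interval at the moment it is examined. If it is the only edge at one of its ports, it is kept. Otherwise, removing it leaves a cover between $G$ and $G^+$. If both ends of $e$ lie in $U$, they are in one cell of that cover, so $e$ is deleted. By (3), only $O(\sqrt\varepsilon)n+o(n)$ arcs have an end outside $U$. Since $\varepsilon$ is arbitrary, the algorithm violates the port rule on $o(n)$ arcs of the interval.

It remains to bound the spread of these violations. Call the following edges *seeds*:

- the violations just counted;
- the disagreements in later intervals;
- the edges of $A\cup I$ that meet a port of an edge of $A\triangle I$.

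By (3), there are $o(n)$ seeds. Define the *parent* of an edge of $I$ to be the first edge of $I$ at its target.

Let $e$ be a disagreement in the interval that is not a seed. At one of its ports, it is the only remaining edge in exactly one process. Earlier edges are still present in both. So $e$ is the first edge at that port, and the processes disagree on a later edge there. That edge targets the port, because a covered port has no accepted ring in $I$. Thus $e$ is the parent of a later disagreement.

Tracing back, we either reach a seed within $R$ steps or obtain $e_1,\ldots,e_{R+1}=e$, where each $e_{i+1}$ is the parent of $e_i$ and strictly precedes it. For $2\le i\le R$, the edge $e_i$ is first at the target of $e_{i-1}$, but not at its own target. So the target of $e_{i-1}$ is the ringing port of $e_i$. The ringing ports of $e_1,\ldots,e_R$ therefore form an $R$-chain, and this chain determines $e$.

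The number of disagreements is thus at most $(R+1)\,o(n)$ plus the number of $R$-chains. Let $R\to\infty$. □

**Proof of Theorem 1:** Fix $T$. By Lemma 5, all but $o(n)$ ports are covered at the same time in both processes. Singleton sinks and sources correspond exactly to uncovered ports, so Lemma 4 gives

$$\int_0^T\rho=\sum_v\min(\sigma_v,T)+o(n).$$

Nontrivial cells contribute at most $w_p+w_q$ to the load of $pq$ at time $T$. The sum of these terms over $I_f$ is $o(n)$, by Cauchy–Schwarz, tameness and $w_v\le T$. All loads at time $T$ are at most $2T$. By Lemma 6 and (3), the total load of $A_f$ at that time is therefore

$$\sum_{pq\in I_f}\big(\min(\sigma_p,T)+\min(\sigma_q,T)\big)+o(n).$$

Now let $T\to\infty$. The truncations become negligible because $\sigma_v\le\tau_v$ and $I$ is tame. Inequality (2) and Lemmas 3, 5 and 6 give the three limits. □

## 5. Exactness of the LP Relaxation

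Let $W=0.5671\ldots$ be the solution of $We^W=1$.

**Theorem 2** *On the complete digraph with independent uniform $[0,1]$ costs, whp the optimal solution of $(LP_{SC})$ is integral. Its value converges in probability to $W^2+2W=1.4559\ldots$*

Since $(LP_{SC})$ has a flow formulation of polynomial size, one polynomial-size linear program solves these instances exactly whp.

**Outline of the proof**

Let $C$ be the cheapest cover. Call a cycle of $C^\pi$, possibly a loop, *blocked* if all its nodes have outdegree one or all have indegree one. We add two constraints for each blocked cycle to the cover LP. Sections 5.1 and 5.2 show that the optimum moves only near these cycles. Section 5.3 shows that it stays integral, and Section 5.4 that it becomes strongly connected.

We use the standard fact that the *cover polyhedron* $\{x\ge0:x(\delta(v))\ge1\text{ for all ports }v\}$ has the inclusion-minimal covers as its vertices.

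### 5.1 The Cheapest Cover

**Lemma 7** *We have $c(C)=(W^2+2W)n+o(n)$. Whp the squared degrees of $C$ sum to at most $11n$, and $C$ is $\kappa$-branching for an absolute constant $\kappa>0$.*

**Proof:** Hessler and Wästlund (2010) prove that $Ec(C)/n\to W^2+2W$. For an edge $e$, let $\xi$ be the sum of the cheapest other costs at its two ends. Forbidding $e$ raises the optimum by at most $\xi$, and only if $c_e\le\xi$. The mean square of this change is at most $E\xi^3/n=O(1/n)$. The Efron–Stein inequality gives $\operatorname{Var}c(C)=O(n)$.

If a port has degree at least two in $C$, each of its neighbors is a leaf that uses its own cheapest edge. So each degree is at most one plus the number of ports whose cheapest edge ends there. The squares of these bounds sum to $10n+o(n)$.

For branching, condition on the cheapest edge at every in-port $q$ and on its cost $m_q$. There are $n/e+o(n)$ out-ports that meet none of these edges; call them *spare*. For spare ports $p$, the excesses $c_{pq}-m_q$ are independent exponentials of mean $n$.

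Independently, and with probability bounded away from zero, a spare port $p$ has one edge $pq$ with both its excess and $m_q$ below $1/2$, while all its other excesses are above one. Then $pq\in C$, because any other edge $pq'$ costs more than $c_{pq}+m_{q'}$. The port $q$ is uniform among the $\Omega(n)$ ports with $m_q<1/2$. So whp $\Omega(n)$ in-ports receive two such edges. The other side is symmetric. □

To *exempt* a port is to drop the requirement that it be covered. The next proof uses a finite form of the edge cover recursion studied by Khandwawala and Sundaresan (2014).

**Lemma 8** *Delete a fixed set of ports and exempt another, both of bounded size. For fixed $r$, exempting one more given port $v$ changes the cheapest cover in more than $r$ edges with probability at most $e^{-r/8}+o(1)$.*

**Proof:** We use induction on $r$; the case $r=0$ is trivial. For each port $w$ opposite to $v$, let $X_w\ge0$ be the saving from exempting $w$ in the instance with $v$ deleted.

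Suppose that $w$ is spare and not exempt in that instance, and that all its excesses are above one. Then $X_w\ge1$, because each edge used at $w$ can be replaced by the cheapest edge at its other end. There are $e^{-2}n+o(n)$ such ports. Hence $\sum X_w\ge n/8$ whp.

Let $D$ and $D'$ be the cheapest covers before and after exempting $v$. If $D'$ meets $v$, then $D=D'$. The same holds if $D$ has two edges at $v$, since the dropped LP constraint is then slack.

So if $D\ne D'$, the cover $D'$ is optimal for the instance with $v$ deleted, and $c_{vw}\ge X_w$ for all $w$. Moreover, $D$ consists of the edge $vw$ minimizing $c_{vw}-X_w$, together with the cheapest cover with $v$ deleted and $w$ exempt.

Given the costs away from $v$, the inequalities $c_{vw}\ge X_w$ all hold with probability $\exp(-\sum X_w/n)$. Given also that they hold, the minimizing port $w$ is uniform, by memorylessness. The induction hypothesis for $w$ completes the proof. □

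### 5.2 Adding Constraints for Blocked Cycles

Put $\omega=\lceil\ln\ln n\rceil$. Given disjoint edges $e_i=p_iq_i$ for $i\le j$, call their ends *special* and all other ports *ordinary*. A *discount* chooses $\lambda_v\ge0$ for each special port $v$ and subtracts it from the costs of all edges at $v$ except the $e_i$. The resulting costs $c'$ are required to be nonnegative.

**Definition 2** *The set $\{e_i\}$ is* stable *if, for every discount, all edges with $c'_e=0$ are light, and every inclusion-minimal $c'$-optimal cover $D$ consists of light edges and satisfies $|D\triangle C|\le\omega$.*

**Lemma 9** *A fixed set of $j$ disjoint edges, conditioned to have any given light costs, is stable with probability $1-o(1)$, uniformly in those costs.*

**Proof:** Fix $B$. For an ordinary port $u$, let $m_u$ be the cheapest cost from $u$ to an ordinary port. Except with probability $O(je^{-B})+o(1)$, all $m_u$ are at most $2\ln n$ and the following hold.

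1. Each special port has an edge of cost at most $B$ to an ordinary port.
2. Each edge between special ports, other than the $e_i$, costs more than $4B$.
3. If $v$ is special, $u$ is ordinary and $c_{vu}>3B$, then $c_{vu}>2B+m_u$.

For the third item, the expected number of violations is at most $2jE(m_u-B)^+$.

By item 1, every discount has $\lambda_v\le B$, so edges with $c'_e=0$ are light. An edge in item 2 or 3 has a larger $c'$-cost than two other edges covering its ends. Thus, at special ports, $D$ uses only the $e_i$ and edges of original cost at most $3B$. Each edge of $D$ between ordinary ports costs at most $4\ln n$.

The edges of cost at most $3B$ from special to ordinary ports number at most $6jB$ in expectation. Let $Y$ be the set of their ordinary ends. It is independent of the costs between ordinary ports. The ordinary part of $D$ is the cheapest cover of the ordinary ports with some subset of $Y$ exempt, and so is the ordinary part of $C$.

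Apply Lemma 8 one port at a time, for every subset of $Y$. Since $|Y|$ is bounded in probability and $\omega\to\infty$, whp $|D\triangle C|\le\omega$ for all discounts simultaneously. Let $B\to\infty$. □

Blocked cycles are cells of $C^\pi$, so they are disjoint. At most $(1-2\kappa)n$ ports on each side have degree one. Given $C$, the expected number of blocked cycles of length $s$ is therefore at most $2(1-2\kappa)^s/s$. Fix $\varepsilon>0$, and choose $m$ so that their total length exceeds $m$ with probability at most $\varepsilon+o(1)$.

A *pattern* is a set of $j\le m$ disjoint edges of $C$ arranged into cyclic sequences. Turning these sequences into cycles prescribes $j$ pairs of $\pi$. Since $|C|\le2n$,

$$\sum_{\text{patterns }\Gamma}\Pr(\pi\text{ realizes }\Gamma\mid c)\le3^{m+1}.\tag{6}$$

Only $o(n^j)$ patterns with $j$ edges are unstable. Indeed, whp at most $2n/B$ edges of $C$ cost more than $B$, for any constant $B$, and Lemma 9 handles sets of cheaper edges. So whp $\pi$ realizes no unstable pattern.

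For a pattern $\Gamma$, let $LP(\Gamma)$ minimize $c$ over the cover polyhedron with the following constraints added for each cycle $S$ of $\Gamma$:

$$\sum_{e_i\in S}x(\delta(p_i)\setminus\{e_i\})\ge1,\qquad\sum_{e_i\in S}x(\delta(q_i)\setminus\{e_i\})\ge1.\tag{7}$$

Its optimum $x^\Gamma$ depends only on $c$ and $\Gamma$. If $\pi$ realizes $\Gamma$, then $LP(\Gamma)$ is a relaxation of $(LP_{SC})$.

### 5.3 Integrality

We need the following sparsity property of the light arcs, including loops.

**(S)** *Each port meets at most $2L$ light edges, and no set of $s\le\sqrt{\ln n}$ nodes spans more than $s$ light arcs.*

It holds whp. The first part is a Chernoff bound. For the second, the expected number of violations is at most $\sum_s(s^2L)^{s+1}/n=o(1)$.

Let $F$ be the set of edges lying on light paths of at most $\omega$ edges that start at special ports of the bipartite graph. Under (S), $|F|=n^{o(1)}$.

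**Lemma 10** *For large $n$, if (S) holds and $\pi$ realizes a stable pattern $\Gamma$, then $x^\Gamma$ is the incidence vector of a cover $C'$ with $C'\triangle C\subseteq F$.*

**Proof:** Move (7) into the objective with optimal dual multipliers. Then $x^\Gamma$ minimizes the resulting costs $c'$ over the cover polyhedron. The minimum is finite, so $c'\ge0$ and we have a discount. Thus $x^\Gamma$ is a convex combination of minimal $c'$-optimal covers $D$, plus a nonnegative vector supported on edges with $c'_e=0$.

Every component of $D\triangle C$ contains a special port. Otherwise $c=c'$ on that component, and exchanging it between $D$ and $C$ would contradict the optimality of $D$ or the unique optimality of $C$. Stability now shows that $x^\Gamma$ agrees with $C$ outside $F$.

Next, $F$ is a forest with the $e_i$ in different trees. To see this, grow breadth-first trees from all the $e_i$ simultaneously. An edge of $F$ outside these trees, together with two tree paths and the cycles of $\Gamma$ that they meet, would give a subgraph with more arcs than nodes. It would have at most $m+2\omega+1$ nodes, contrary to (S).

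Fix the variables outside $F$, and write

$$a_i=x(\delta(p_i)\setminus\{e_i\}),\qquad b_i=x(\delta(q_i)\setminus\{e_i\}),\qquad z_i=x_{e_i}.$$

Removing $e_i$ splits its tree in two. Let $\phi_i(a)$ be the least fractional cost on the side of $p_i$, subject to $a_i=a$ and the constraints at the ordinary ports of that side. Define $\psi_i(b)$ on the side of $q_i$.

Bipartite incidence matrices are totally unimodular. So $\phi_i$ and $\psi_i$ are defined on intervals with integer or infinite endpoints, are linear between consecutive integers, and are attained by integral vectors at integer arguments. The problem becomes

$$\min\sum_i\big(\phi_i(a_i)+\psi_i(b_i)+c_{e_i}z_i\big)$$

subject to

$$a_i+z_i\ge1,\qquad b_i+z_i\ge1,\qquad\sum_{e_i\in S}a_i\ge1,\qquad\sum_{e_i\in S}b_i\ge1.$$

Put the first and fourth families of constraints in one class, and the second and third in another. Each variable occurs exactly once in each class. The constraint matrix is therefore again a bipartite incidence matrix.

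Confine each variable between the floor and the ceiling of its value at $x^\Gamma$. The objective is linear on this box, so an integral optimum exists. By uniqueness it is $x^\Gamma$. Costs are positive, so its coordinates are zero or one. □

### 5.4 Strong Connectivity

**Proof of Theorem 2:** Let $\Gamma$ consist of all blocked cycles. Except with probability $\varepsilon+o(1)$, it is a stable pattern and Lemma 10 applies. We show that $(C')^\pi$ is strongly connected. Let $K$ be a large constant.

*Sinks and sources with at most $K$ nodes.* Since $C'$ is a cover, (S) forces such a sink to be a cycle whose nodes all have outdegree one. By (7), it is not a cycle of $\Gamma$.

If none of its ports meets $C'\triangle C$, it is a blocked cycle of $C^\pi$, which is a contradiction. Otherwise, a path of at most $\omega$ light edges joins it to a cycle of $\Gamma$. These two distinct cycles contradict (S). The same argument excludes small sources.

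*Larger sinks and sources.* Condition on costs satisfying Lemma 7. Consider any pattern whose LP optimum is a cover differing from $C$ in at most $n^{1/10}$ edges. That cover is tame and $\kappa/2$-branching. Given only that $\pi$ realizes the pattern, Lemma 1 applies to it.

By part (c), a sink or source with size strictly between $K$ and $N$ exists with probability $O(\sum_{s>K}se^{-\gamma s})$. By part (b), summed over pairs of ports, the probability of a sink and a different source that both have at least $N$ nodes is $o(1)$. Sum these bounds over patterns using (6). For large $K$ the total is at most $\varepsilon+o(1)$.

A digraph that is not strongly connected has a sink and a different source. So $(C')^\pi$ is strongly connected with probability at least $1-2\varepsilon-o(1)$. In that case

$$OPT_{IP}\le c(C')=\text{value of }LP(\Gamma)\le OPT_{LP}.$$

Since $\varepsilon$ is arbitrary and the LP optimum is unique, it is integral whp. Finally, $0\le c(C')-c(C)\le L|F|=o(n)$, and Lemma 7 gives the limit. □

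## 6. Comparison with the Computational Results

### 6.1 Other Cost Types

Melkonian and Tardos used three cost types. Up to scaling, type 1 is uniform on $[0,1]$ and type 2 is uniform on $[1,2]$. Type 3 replaces type 1 costs by shortest-path distances.

**Corollary 1** *On complete digraphs with type 3 costs, the four values in (1) have the same limits as with type 1 costs. With type 2 costs, both $P_f/D_f$ and $P_f/OPT_{IP}$ converge in probability to $2/(1+\ln2)$.*

**Proof:** Passing to distances preserves both optimal values, since arcs can be replaced by paths. In the original run, the load of an arc never exceeds the cost of a path joining its ends. The inequality is strict if the path has an inner node $v$, because $y_{\{v\}}>0$ at every positive time. So arcs whose costs are lowered never become tight, and the run is unchanged.

With type 2 costs, all loads reach one at time $1/2$, before any arc is tight. From then on the run is the run on the costs $c_e-1$. Hence $D_f=n+o(n)$ and $P_f=|A_f|+o(n)$. The nearest-neighbor tour has expected cost $n+O(\ln n)$, so $OPT_{IP}=n+o(n)$. Theorem 1 completes the proof. □

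### 6.2 The Branchings Algorithm

In the experiments, the primal-dual almost always beat the branchings algorithm. For type 1 costs this holds whp, however the first branching is completed.

**Lemma 11** *On complete digraphs with type 1 costs, whp every feasible solution containing a minimum-cost in-branching, at any root, costs at least $2-1/e-o(1)\approx1.632$.*

**Proof:** We work in the scale of Section 2.2. The optimal in-branching costs $n+o(n)$ (Hansen 1997), and changing the root changes this by at most $L$. The cheapest arcs leaving the nodes also cost $n+o(n)$ in total. The gaps between the two cheapest outgoing costs are independent exponentials with mean tending to one. So the branching uses the cheapest outgoing arc at all but $o(n)$ nodes.

Apart from $o(n)$ exceptions, a node entered by none of these cheapest arcs needs an additional entering arc. In the limit, the costs of the arcs entering a node form a unit Poisson process. An arc of cost $s$ is cheapest at its tail with probability $e^{-s}$. Thus the probability that no cheapest arc enters the node and all entering arcs cost more than $s$ tends to $\exp(-s-e^{-s})$. Its integral over $s\ge0$ is $1-1/e$. The contributions of two nodes are asymptotically independent and uniformly integrable, so their sum is $(1-1/e)n+o(n)$. □

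### 6.3 Analysis of Results

Table 1 places our limits beside the measurements in Table 4 of Melkonian and Tardos (2005).

Table 1: Percent Deviations from the Dual Bound

| Algorithm and cost type | 100 nodes | 500 nodes | 1000 nodes | As $n\to\infty$ |
|---|---|---|---|---|
| Primal-dual, type 1 | 7.7 | 7.5 | 7.2 | 7.26 |
| Primal-dual, type 2 | 20 | 18.6 | 18.4 | 18.12 |
| Primal-dual, type 3 | 8.4 | 7.4 | 7.7 | 7.26 |
| Branchings, type 1 | 20.9 | 19.5 | 17.6 | at least 17.73 |

The deviations have different causes. For types 1 and 3, most of the gap comes from the dual bound, and the primal-dual is only 2.13% above the optimum. For type 2, the dual bound is asymptotically exact, and the whole gap comes from the $0.1812n$ surplus arcs of the output. This confirms the explanation that Melkonian and Tardos proposed from arc counts on ten-node instances.

## 7. Future Directions

- *Penalty and drop algorithms.* We have not analyzed the two improvement heuristics of Melkonian and Tardos. Theorems 1 and 2 show that on large type 1 instances they can gain at most about 2.1% over the primal-dual. Is primal-dual-drop asymptotically optimal?

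- *Expected running time.* Theorem 2 gives no rate for the probability that the relaxation is fractional. An exact algorithm with polynomial expected running time would have to handle those instances.
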